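# Regret Rates for Arbitrary Monotone Objectives in Repeated Bilateral Trade

Claude

*Autonomous unpublished manuscript*

## Abstract

Bachoc, Cesari and Colomboni (2026) completed the study of repeated bilateral trade when a trade is scored by a Hölder mean of the two traders' gains. Every order, from Rawlsian fairness to pure efficiency, leads to regret $\widetilde\Theta(T^{2/3})$. We keep their model (one price, two feedback bits, independent valuations with bounded densities) and allow an arbitrary nondecreasing score.

To each score we attach a one-dimensional sensitivity measure and an explicit complexity $\mathfrak C_T$. The minimax regret is always $\widetilde O(\mathfrak C_T+T^{5/7})$. The second term improves to $T^{2/3}$ for supermodular, submodular, concave and scale-covariant scores. Conversely, if one-sided trades have positive value, the regret is $\widetilde\Omega(\mathfrak C_T)$, with the complexity computed on any smaller range of total gains.

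It follows that scale covariance alone guarantees the rate $T^{2/3}$, with a constant independent of the score. Without it, every exponent in $[2/3,3/4]$ is attained by a symmetric Pigou–Dalton score. Finally, the threshold $5/7$ is exact: some score has $\mathfrak C_T=O(T^{2/3})$ and regret $\widetilde\Theta(T^{5/7})$.

## 1 Introduction

In each round $t$ of repeated bilateral trade, a learner posts a price $P_t\in[0,1]$ to a new seller and a new buyer, whose private valuations are $S_t$ and $B_t$. It observes only whether each of them accepts. If both do, they gain $x=P_t-S_t$ and $y=B_t-P_t$, and the learner is credited with an unobserved score $\phi(x,y)$.

This problem has been solved for the sum $x+y$ [7], for the minimum [2], for Hölder means of nonpositive order [4], and for Hölder means of order $\lambda\in(0,1]$ [3]. Each case required its own estimator, and each gave the rate $T^{2/3}$. We ask which property of the score is responsible for this rate, and what the rate is for other scores.

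### 1.1 Contributions

We define a measure $\mu$ on $[0,1]$ recording where an increase in one trader's gain raises the score, on average over the other trader's gain. Its complexity is
$$
\mathfrak C_T(\mu):=\sup_{h>0}\ \sup_{U}\ \min\left\{T\,h\,\mu(U_h),\ \frac1{h^2\,\ell(U)}\right\}. \tag{1}
$$
Here $U$ ranges over nonempty finite sets of positive integers, and
$$
U_h:=\bigcup_{k\in U}[(k-1)h,kh),\qquad \ell(U):=\sum_{k\in U}\frac1k .
$$

Theorems 2.3 and 2.4 bound the minimax regret above and below in terms of (1). The upper bound covers every nondecreasing score, including discontinuous and asymmetric ones. The table gives some consequences, with logarithmic factors omitted.

| Score | Minimax regret |
|---|---|
| Any scale-covariant or separately concave score | at most $T^{2/3}$ |
| Efficiency plus a bonus when the Gini welfare reaches a target | $T^{5/7}$ |
| Efficiency plus a bonus when both gains reach a target | $T^{3/4}$ |
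| Efficiency plus a $d$-dimensional staircase in the smaller gain | $T^{(3-d)/(4-d)}$ |
| Any score | at most $T^{3/4}$ |

The second row is Theorem 3.1. It shows that below $T^{5/7}$ the interaction between the two gains can determine the regret, while above $T^{5/7}$ our bounds depend only on $\mu$.

### 1.2 Techniques and challenges

The two terms in (1) have a direct meaning. Perturb the seller's distribution function by $h$ at offsets $U_h$ below a candidate price. Ignoring the perturbation costs about $Th\mu(U_h)$. Probing at offset $u$ from a good price costs about $u$ per round, so checking all candidate prices costs about $1/(h^2\ell(U))$.

For the upper bound, we sample more densely near the prices that remain plausible, as in the zooming algorithm of [3]. A general score has no kernel to truncate, and its mixed differences may have either sign. We therefore smooth the empirical distribution functions over windows chosen from $\mu$. Monotonicity reduces both the bias and the first-order variance to estimates on $\mu$. The second-order variance produces the term $T^{5/7}$.

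For the lower bound, the difficulty is to build hard instances for a score with no formula. When one-sided trades have positive value, the seller's density determines the slope of the expected reward through a Volterra equation of the second kind. Solving it lets us prescribe the set of optimal prices.

For Theorem 3.1, we write one random sign sequence into both densities, with an unknown shift. Neither marginal reveals anything about the shift, but the shift determines the best price.

### 1.3 Model and objectives

A *score* is a Borel function $\phi:[0,1]^2\to[0,1]$ that is nondecreasing in each argument. We set $\phi=0$ when an argument is negative, and cap arguments at $1$. We say that $\phi$ *values one-sided trades* if $\phi(x,0)>0$ and $\phi(0,x)>0$ for all $x>0$. The Hölder means studied in [3] have this property.

The pairs $(S_t,B_t)$ are i.i.d. with law $\nu\in\mathcal D_L$, the class of product laws on $[0,1]^2$ whose marginal densities are at most $L\ge1$. The feedback is $\mathbb I\{S_t\le P_t\}$ and $\mathbb I\{P_t\le B_t\}$. We write $F_S(p)=\mathbb P(S\le p)$, $F_B^\circ(p)=\mathbb P(B\ge p)$, and
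$$
G(p):=\mathbb E[\phi(p-S,B-p)],\qquad G^\star:=\max_{p\in[0,1]}G(p).
$$
The *gap* of $p$ is $G^\star-G(p)$. The learner knows $\phi$, $L$ and $T\ge2$, and may randomize. The minimax regret is
$$
\mathcal R_T(\phi,L):=\inf_{\text{algorithms}}\ \sup_{\nu\in\mathcal D_L}\ \mathbb E\sum_{t=1}^T\bigl(G^\star-G(P_t)\bigr).
$$

### 1.4 Related work

The closest papers are [2, 3, 4, 7]. Our estimator is a discrete version of the double integrals in [3, 4]. The rate $T^{3/4}$ is known for gain from trade with two prices and dependent valuations [8]. Our testing argument uses the idea, from that paper, of many costly probes that each reveal one candidate. Profit maximization [9] differs from our problem because its reward is observed.

Finite partial-monitoring games have only four regret regimes [5], whereas abstract games with infinitely many outcomes have a continuum [12]. Here a continuum arises within the standard bilateral trade protocol.

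Formula (1) is a cost-weighted relative of the modulus of continuity of Donoho and Liu [10]. The competition between first- and second-order errors is familiar from the estimation of quadratic functionals [6]. Our $T^{2/3}$ lower bound follows the bump construction for continuum-armed bandits [11]. Theorem 3.1 is a noisy form of the birthday bound associated with shift finding; see [1].

## 2 Main regret results

### 2.1 Sensitivity measure and representation lemma

Let $\partial_1\phi(\cdot,y)$ be the Stieltjes measure of $x\mapsto\phi(x,y)$, including its jump at $0$. For $\rho\in(0,1]$, set
$$
\mu_S^\rho(E):=\int_0^\rho\partial_1\phi\bigl(E\cap[0,\rho-y],\,y\bigr)\,dy .
$$
Define $\mu_B^\rho$ by exchanging the two arguments of $\phi$. The *sensitivity measure* is $\mu^\rho:=\mu_S^\rho+\mu_B^\rho$. It has mass at most $2$ and concerns the trades with total gain at most $\rho$.

For $n\ge1$ and $1\le k,l\le n$, let $I_k=[(k-1)/n,k/n)$, and let $\Phi_{kl}$ be the average of $\phi$ on $I_k\times I_l$. Put $I_0=\emptyset$ and $\Phi_{0l}=\Phi_{k0}=\Phi_{00}=0$. Define
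$$
H_{kl}:=\Phi_{kl}-\Phi_{k-1,l}-\Phi_{k,l-1}+\Phi_{k-1,l-1},\qquad m_k:=\mu^1(I_{k-1}\cup I_k).
$$
Both are set to zero for indices above $n$.

**Lemma 2.1 (Representation lemma; proved in Appendix A).** Let $\nu\in\mathcal D_L$ and $p\in\{0,1/n,\dots,1\}$. For $k\ge1$, set $\alpha_k=F_S(p-\frac{k-1}n)$ and $\beta_k=F_B^\circ(p+\frac{k-1}n)$.

(a) $G$ is $L$-Lipschitz, and $|G(p)-\alpha^\top H\beta|\le 2L/n$.

(b) Suppose that $z_l=0$ for $l>(1-p)n$, and $|z_l-z_{l+1}|\le2L/n$ for all $l\ge1$. Then $|(Hz)_k|\le2Lm_k$ for every $k\le pn$. The same holds for $H^\top$, with $p$ and $1-p$ exchanged.

The interaction between the two gains is measured by $Q_n:=\sum_{k,l}kl\,H_{kl}^2$. For $\kappa\ge1$, we call $\phi$ *$\kappa$-tame* if $Q_n\le\kappa^2n^2$ for all $n$.

We say that $\phi$ has *diminishing returns* if $\phi(tx,y)\le t\phi(x,y)$ and $\phi(x,ty)\le t\phi(x,y)$ for $t\ge1$. This holds for separately concave scores. It also holds for restrictions of nondecreasing scale-covariant functions on $\mathbb R_+^2$, since then $\phi(tx,y)\le\phi(tx,ty)=t\phi(x,y)$.

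**Lemma 2.2 (Interaction bounds; proved in Appendix A).** Every score satisfies $Q_n\le2n^3$. A score is $3$-tame if it is supermodular on $[0,1]^2$, is submodular on $[0,1]^2$, or has diminishing returns.

### 2.2 The upper bound

#### 2.2.1 Preliminaries

If $\phi$ is $\kappa$-tame, set $R=\max\{\mathfrak C_T(\mu^1),T^{2/3}\}$. For a general score, set $R=\max\{\mathfrak C_T(\mu^1),T^{5/7}\}$ and $\kappa=1$. We assume $R\le T$, since otherwise the bounds below are trivial.

Let $\varepsilon=R/T$, let $n$ be the power of two in $[1/\varepsilon,2/\varepsilon)$, and let $J=1+\log_2n$. Put $\Lambda=C_0\kappa L^2J$, where $C_0\ge1$ is the absolute constant fixed in Lemma B.3.

For $v\in\{1,2,4,\dots\}$ and $j\ge1$, the *block* of length $v$ and index $j$ is $\{(j-1)v+1,\dots,jv\}$. Such a block $\mathcal B$ is *heavy* if
$$
\sum_{k\in\mathcal B}m_k>\frac{24\,\varepsilon R\,v}{nj}.
$$
The windows and the smoothing operator are
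$$
w_k:=\max\Bigl\{1,\ \max_{\mathcal B\text{ heavy}}\bigl(|\mathcal B|-\operatorname{dist}(k,\mathcal B)\bigr)\Bigr\},\qquad (Wz)_k:=\frac1{w_k}\sum_{i=k}^{k+w_k-1}z_i .
$$

#### 2.2.2 The algorithm

**Algorithm 1 (Zooming with score-dependent windows).** Start with $\mathsf A=\{0,1/n,\dots,1\}$, and stop whenever round $T$ is reached. For $D=n,n/2,\dots,1$, run the following epoch.

1. For each grid price $x$, set $d(x)=n\operatorname{dist}(x,\mathsf A)$. A *sweep* posts every grid price $x$ exactly $\lceil R/(D+d(x))\rceil$ times. Perform $M=2\lceil4\log T\rceil+1$ sweeps.
2. For each sweep and each $p\in\mathsf A$, form the empirical versions $\widehat\alpha,\widehat\beta$ of the vectors in Lemma 2.1. Set $\widehat\alpha_k=0$ for $k>pn$ and $\widehat\beta_l=0$ for $l>(1-p)n$. Compute
$$
(W\widehat\alpha)^\top H\,(W\widehat\beta). \tag{2}
$$
3. Let $\widehat G(p)$ be the median of these $M$ values. Keep in $\mathsf A$ the prices with $\widehat G(p)\ge\max_{q\in\mathsf A}\widehat G(q)-2\Lambda D\varepsilon$.

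After the last epoch, post any price in $\mathsf A$ in all remaining rounds.

#### 2.2.3 Regret upper bound

**Theorem 2.3 (Upper bound; proved in Appendix B).** There is an absolute constant $C$ such that, for every score,
$$
\mathcal R_T(\phi,L)\le CL^2\bigl(\mathfrak C_T(\mu^1)+T^{5/7}\bigr)\log^3T .
$$
If $\phi$ is $\kappa$-tame, then
$$
\mathcal R_T(\phi,L)\le C\kappa L^2\bigl(\mathfrak C_T(\mu^1)+T^{2/3}\bigr)\log^3T .
$$

### 2.3 The lower bound

**Theorem 2.4 (Lower bound; proved in Appendix C).** Let $\rho\in(0,1)$ and $L\ge12/(1-\rho)$.

(a) If $\phi$ values one-sided trades, there is $c=c(\phi,\rho)>0$ such that, for all $T$,
$$
\mathcal R_T(\phi,L)\ge c\,\max\left\{T^{2/3},\ \frac{\mathfrak C_T(\mu^\rho)}{\log T}\right\}.
$$

(b) Suppose only that $\phi>0$ on $(0,1]^2$. For all $r,\delta>0$, there are $c,C>0$ such that, for all $T$,
$$
\mathcal R_T(\phi,L)\ge c\,T^{-\delta}\,\mathfrak C_T\bigl(\mu^\rho|_{[r,1]}\bigr)-C .
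$$

### 2.4 Consequences

**Corollary 2.5 (Explicit rates; proved in Appendix E).** Let $C$ denote an absolute constant.

(a) Every score has $\mathcal R_T(\phi,L)\le CL^2T^{3/4}\log^3T$.

(b) Every score with diminishing returns has $\mathcal R_T(\phi,L)\le CL^2T^{2/3}\log^3T$.

(c) For $d\in[0,1]$, let $\mathsf s_d$ be the distribution function of the uniform Cantor measure of dimension $d$ on $[1/8,1/4]$. This measure is a point mass for $d=0$ and the uniform law for $d=1$. Then
$$
\phi_d(x,y)=\tfrac14(x+y)+\tfrac12\,\mathsf s_d(\min\{x,y\})
$$
has $\mathcal R_T(\phi_d,L)=\widetilde\Theta\bigl(T^{(3-d)/(4-d)}\bigr)$ for every $L\ge48$.

Part (b) covers all Hölder means with one constant. In comparison, the bound of [3] has a smaller logarithmic factor but grows like $\lambda^{-16/3}$ as $\lambda\downarrow0$. The scores in (c) are symmetric and satisfy the Pigou–Dalton principle, so inequality aversion does not imply the rate $T^{2/3}$.

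The upper bound uses $\mu^1$, while the lower bound uses $\mu^\rho$ with $\rho<1$. This can affect the exponent only for exceptional valuation ranges. Valuations in $[0,\rho]$ correspond to the rescaled score $\phi^{(\rho)}(x,y)=\phi(\rho x,\rho y)$. Put
$$
e(\rho):=\limsup_{T\to\infty}\frac{\log\mathfrak C_T(\mu^\rho)}{\log T}.
$$

**Corollary 2.6 (The regret exponent; proved in Appendix E).** Let $\phi$ value one-sided trades. For all but countably many $\rho\in(0,1]$,
$$
e(\rho)\le\ \sup_L\ \limsup_{T\to\infty}\frac{\log\mathcal R_T(\phi^{(\rho)},L)}{\log T}\ \le\max\{e(\rho),5/7\}.
$$
For these $\rho$, the first inequality is an equality whenever $\phi^{(\rho)}$ is tame.

## 3 A $T^{5/7}$ lower bound without tameness

The Gini welfare of two gains is proportional to $x+y+\min\{x,y\}$. Consider the symmetric Pigou–Dalton score
$$
\phi_{\mathrm G}(x,y)=\tfrac14(x+y)+\tfrac12\,\mathbb I\{x+y+\min\{x,y\}\ge\tfrac14\}.
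$$

**Theorem 3.1 (The threshold $5/7$ is exact; proved in Appendix D).** For $\phi_{\mathrm G}$ we have $\mathfrak C_T(\mu^1)=O(T^{2/3})$. Nevertheless, there is $c>0$ such that $\mathcal R_T(\phi_{\mathrm G},L)\ge cT^{5/7}$ for all $L\ge16$ and all large $T$.

By Theorem 2.3, the regret of this score is $\widetilde\Theta(T^{5/7})$.

## 4 Conclusions

The rate $T^{2/3}$ shared by the Hölder means follows from diminishing returns. For general monotone objectives, the exponent depends on how concentrated the sensitivity measure is, and it can take any value in $[2/3,3/4]$.

Three cases remain open:

- For scores that are not tame and have $\mathfrak C_T$ below $T^{5/7}$, we only locate the regret between these two quantities.
- For scores that do not value one-sided trades, our lower bound ignores singularities accumulating at zero gain.
- The lower bound also ignores singularities accumulating at the largest possible total gain.

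## AI Disclosure

This manuscript, including its proofs, was written by an AI system (Claude).

## Appendix A Proofs for Section 2.1

Write $\delta_{kl}=\Phi_{kl}-\Phi_{k-1,l}\in[0,1]$, so that $H_{kl}=\delta_{kl}-\delta_{k,l-1}$.

**Proof of Lemma 2.1.** Monotonicity gives $\int_{\mathbb R}(\phi(x+h,y)-\phi(x,y))\,dx\le h$ for $h>0$, and likewise in $y$. The gains $X=p-S$ and $Y=B-p$ are independent and have densities at most $L$. Hence shifting either one by $h$ changes $\mathbb E\phi(X,Y)$ by at most $Lh$. Since
$$
\mathbb E\phi(X,Y-h)\le G(p+h)\le\mathbb E\phi(X+h,Y),
$$
the function $G$ is $L$-Lipschitz.

By telescoping, $\alpha^\top H\beta$ is the expectation of the variable equal to $\Phi_{kl}$ when $(X,Y)\in I_k\times I_l$, and to zero when there is no trade. This variable lies between $\phi(X-\frac1n,Y-\frac1n)$ and $\phi(X+\frac1n,Y+\frac1n)$. This proves (a).

Summation by parts gives $(Hz)_k=\sum_{l\le(1-p)n}\delta_{kl}(z_l-z_{l+1})$. For $k\le pn$,
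$$
\frac1n\sum_{l\le(1-p)n}\delta_{kl}=n\int_{I_k}\int_0^{1-p}\bigl(\phi(x,y)-\phi(x-\tfrac1n,y)\bigr)\,dy\,dx\le\mu_S^1(I_{k-1}\cup I_k),
$$
because $x+y\le1$ on the domain of integration. This proves (b) for $H$. The proof for $H^\top$ is symmetric. ∎

**Proof of Lemma 2.2.** We have $|H_{kl}|\le1$ and $\sum|H_{kl}|\le2\sum\delta_{kl}\le2n$. Thus $Q_n\le2n^3$.

Suppose that $\phi$ is supermodular or submodular. The entries with $k,l\ge2$ have a common sign, and their sum telescopes to a number in $[-1,1]$. The remaining entries are nonnegative and sum to at most $2$. Hence $\sum|H_{kl}|\le3$ and $Q_n\le9n^2$.

Under diminishing returns,
$$
\phi(x',y)-\phi(x,y)\le(x'-x)/x\qquad(0<x<x'). \tag{3}
$$
So $\delta_{kl}\le1/(k-2)$ for $k\ge3$, and therefore $\delta_{kl}\le3/k$ for all $k$. It follows that $|H_{kl}|\le3/k$, and symmetrically $|H_{kl}|\le3/l$. Thus $klH_{kl}^2\le9$. ∎

## Appendix B Proof of Theorem 2.3

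In this appendix, $C$ denotes absolute constants. Since $R\ge T^{2/3}$, we have $\varepsilon^2R\ge1$ and $n^2\le4R$.

### B.1 Properties of the windows

**Lemma B.1 (Mass bound).** For every $h>0$ and every finite $U$,
$$
\mu^1(U_h)\le\frac\varepsilon h+2\varepsilon\sqrt{R\ell(U)}\le\frac{2\varepsilon}h+\varepsilon hR\,\ell(U).
$$

*Proof.* The second inequality is AM–GM. If $1\in U$, the first follows from $\mu^1(U_h)\le2\le2\varepsilon\sqrt R$.

Otherwise, split each cell into $q=\lfloor h\sqrt{2R\ell(U)}\rfloor+1$ equal parts. The new index set $U'$ satisfies $\ell(U')\le\sum_{k\in U}1/(k-1)\le2\ell(U)$. For the pair $(h/q,U')$, the second term in (1) therefore exceeds $R\ge\mathfrak C_T(\mu^1)$. So the first term is at most $R$, which means $\mu^1(U_h)\le\varepsilon q/h$. ∎

Write $\|z\|_*^2=\sum_kkz_k^2$.

**Lemma B.2 (Windows).**

(a) $|w_k-w_{k+1}|\le1$ and $w_k\le k$.

(b) $\frac1n\sum_km_kw_k\le14J\varepsilon$.

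(c) $\|W^\top m\|_*^2\le CJ\varepsilon^2R$.

(d) $\|W^\top z\|_*^2\le2J\|z\|_*^2$ for every $z$ supported on $\{1,\dots,n\}$.

*Proof.* (a) The sequence $w$ is a maximum of $1$-Lipschitz sequences. Since $\sum m_k\le4$, a heavy block of length $v$ and index $j$ satisfies
$$
4>\frac{24\varepsilon R}{nj}\ge\frac{12\varepsilon^2R}{j}\ge\frac{12}j .
$$
So $j\ge4$. Every $k$ at distance less than $v$ from this block thus exceeds $v$, which gives $w_k\le k$. Also $v<n$, because the block meets $\{1,\dots,n\}$.

(b) Fix a length $v$ and let $h=v/n$. For a set $U$ of block indices, let $U'$ consist of the positive elements of $U\cup(U-1)$, so that $\ell(U')\le3\ell(U)$. By Lemma B.1, the total $m$-mass of the blocks in $U$ is at most
$$
2\mu^1(U'_h)\le4\varepsilon/h+6\varepsilon hR\,\ell(U). \tag{4}
$$
Let $E$ index the heavy blocks of length $v$. Their mass is at least $24\varepsilon hR\ell(E)$, so (4) gives $hR\ell(E)\le2/(9h)$.

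Adding the neighbours of these blocks multiplies $\ell$ by at most $4$. By (4) again, the enlarged family has mass at most $10\varepsilon/h$. Finally, $w_k$ is at most $1$ plus the sum of the lengths $v$ whose enlarged family covers $k$. Hence $\frac1n\sum m_kw_k\le4/n+10J\varepsilon$.

(c) Expand the square as a sum over pairs $(k,k')$. At the cost of a factor $2$, keep only those with $w_{k'}\le w_k$. The two windows meet only if $|k-k'|<w_k$. They then share at most $w_{k'}$ indices, each at most $2k$. Thus
$$
\|W^\top m\|_*^2\le4\sum_k\frac{k\,m_k}{w_k}\sum_{k':\,|k'-k|<w_k}m_{k'} .
$$
Let $v$ be the power of two in $[2w_k,4w_k)$. The inner range meets at most two blocks of length $v$. Neither is heavy, since otherwise $w_k>v-w_k\ge w_k$. The index $j$ of either block satisfies $k\le jv+w_k\le2jv$.

The inner sum is therefore at most $C\varepsilon Rw_k^2/(nk)$. Substituting this and applying (b) proves (c).

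(d) We have $W_{ki}\le1/(i-k+1)$ for $k\le i$, so $\sum_{k\le n}W_{ki}\le J$. Also $\sum_iiW_{ki}\le2k$ by (a). By Cauchy–Schwarz,
$$
\|W^\top z\|_*^2\le J\sum_{i,k}iW_{ki}z_k^2\le2J\|z\|_*^2 .\qquad∎
$$

### B.2 Accuracy of one sweep

**Lemma B.3.** If $C_0$ is large enough, the following holds in every epoch and for every $p\in\mathsf A$. Conditionally on the earlier epochs, estimate (2) is within $\Lambda D\varepsilon$ of $G(p)$ with probability at least $7/8$.

*Proof.* **Bias.** Put $\bar\alpha=W\alpha$ and $\bar\beta=W\beta$. They vanish beyond $pn$ and $(1-p)n$, respectively.

We can write $\bar\alpha_k=\mathbb E\,\alpha_{k+\lfloor\theta w_k\rfloor}$, with $\theta$ uniform on $[0,1)$. Consecutive entries of $\alpha$ differ by at most $L/n$, so Lemma B.2(a) gives
$$
|\bar\alpha_k-\bar\alpha_{k+1}|\le2L/n,\qquad|\bar\alpha_k-\alpha_k|\le Lw_k/n .
$$
The same holds for $\bar\beta$. Lemmas 2.1(b) and B.2(b) yield
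$$
|\bar\alpha^\top H\bar\beta-\alpha^\top H\beta|\le|(\bar\alpha-\alpha)^\top H\bar\beta|+|\alpha^\top H(\bar\beta-\beta)|\le CL^2J\varepsilon .
$$

**Noise.** Let $\xi=\widehat\alpha-\alpha$ and $\zeta=\widehat\beta-\beta$. All their coordinates are centered and mutually independent, because $S$ and $B$ are independent.

The price used for coordinate $i$ is within $i-1$ grid steps of $\mathsf A$. It is thus posted at least $R/(D+i-1)\ge R/(Di)$ times. So $\xi_i$ and $\zeta_i$ have variance at most $Di/R$.

The difference between (2) and $\bar\alpha^\top H\bar\beta$ is
$$
(W\xi)^\top H\bar\beta+\bar\alpha^\top HW\zeta+\xi^\top W^\top HW\zeta .
$$
The vector $W\xi$ vanishes beyond $pn$, and $W$ has nonnegative entries. By Lemmas 2.1(b) and B.2(c), the first term has second moment at most
$$
4L^2\,\frac DR\,\|W^\top m\|_*^2\le CL^2DJ\varepsilon^2 .
$$
The second term is symmetric.

For the third term, apply Lemma B.2(d) in each of the two indices. Its second moment is at most
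$$
\frac{D^2}{R^2}\sum_{i,j}ij\,(W^\top HW)_{ij}^2\le\frac{4J^2D^2Q_n}{R^2}.
$$
In the tame case, $\sqrt{Q_n}/R\le\kappa n/R\le4\kappa\varepsilon$. In the general case, $R\ge T^{5/7}$ means $R\varepsilon^{5/2}\ge1$. Lemma 2.2 then gives $\sqrt{Q_n}/R\le4\varepsilon^{-3/2}/R\le4\varepsilon$.

Together with Lemma 2.1(a), these bounds show that the root mean square error of (2) is at most $C\kappa L^2JD\varepsilon$. Markov's inequality concludes the proof, with $C_0=3C$. ∎

### B.3 Regret analysis

By Hoeffding's inequality, each median is inaccurate with probability at most $e^{-9M/32}\le T^{-2}$. There are at most $J(n+1)\le CT$ medians, so failures contribute at most $C$ to the regret. Assume from now on that all medians are within $\Lambda D\varepsilon$ of their targets.

The best grid price is then never eliminated. The survivors of epoch $D$ have gap at most $4\Lambda D\varepsilon+L/n$. Hence every price active at the start of epoch $D$ has gap at most $9\Lambda D\varepsilon$. This also holds for $D=n$, since $n\varepsilon\ge1$.

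By Lipschitz continuity, a grid price $x$ has gap at most $9\Lambda\varepsilon(D+d(x))$. One sweep therefore costs at most
$$
\sum_x\Bigl(\frac R{D+d(x)}+1\Bigr)9\Lambda\varepsilon(D+d(x))\le9\Lambda\varepsilon(n+1)(R+2n)\le C\Lambda R .
$$
There are at most $MJ$ sweeps, and the remaining rounds cost at most $9\Lambda\varepsilon T=9\Lambda R$. The total is at most $C\kappa L^2R\log^3T$. ∎

## Appendix C Proof of Theorem 2.4

Constants may now depend on $\phi$ and $\rho$, and in part (b) on $r$ and $\delta$.

### C.1 Instances with prescribed optimal prices

Let $\gamma=(1-\rho)/12$. An *instance* is a pair of Borel functions $f,g:\mathbb R\to[0,1]$ vanishing outside $[\gamma,1-\gamma]$. We complete them to probability densities by spreading the missing seller mass uniformly on $[1-\gamma,1]$, and the missing buyer mass uniformly on $[0,\gamma]$.

The resulting law lies in $\mathcal D_{1/\gamma}\subseteq\mathcal D_L$. The added traders almost surely never trade. With $F(x)=\int_{-\infty}^xf$, we thus have
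$$
G(p)=\iint\phi(u,v)f(p-u)g(p+v)\,du\,dv=\int F(p-u)\,A_p(du), \tag{5}
$$
where $A_p(du):=\int_0^1\partial_1\phi(du,v)\,g(p+v)\,dv$.

A *base instance* is one with $f,g\in[c_0,3/4]$ on $[2\gamma,1-2\gamma]$, for a constant $c_0\in(0,1/4]$.

Fix $u_\star\in\gamma\mathbb Z\cap[0,\rho]$, and set $p_0=3\gamma$ and $p_1=u_\star+7\gamma\le1-5\gamma$. There are finitely many choices of $u_\star$, so constants can be taken uniform in it.

**Lemma C.1 (Two peaks).** Suppose that $\phi>0$ on $(0,1]^2$, and let $q\ge1$ be an integer. There is a base instance with smooth $f_0,g\le1/2$ whose reward $G_0$ is smooth and is maximal exactly at $p_0$ and $p_1$. Moreover, $G_0^\star-G_0(p)\le C|p-p_1|^{2q}$.

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[2\gamma,1-2\gamma]$, and zero outside $[\gamma,1-\gamma]$. Let
$$
\omega(p)=1-\tfrac12(p-p_0)^2(p-p_1)^{2q}.
$$
For $\vartheta>0$ and a polynomial $\pi$ of degree at most $2q+1$, take
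$$
f_0(s)\propto e^{\vartheta s}\chi(s)(\omega+\pi)(s),\qquad g(b)\propto e^{-\vartheta b}\chi(b).
$$
By (5), $G_0$ is a positive multiple of
$$
\widetilde G(p)=\mathbb E\bigl[(\chi\cdot(\omega+\pi))(p-X)\ \chi(p+Y)\bigr],
$$
where $(X,Y)$ has density proportional to $\phi(u,v)e^{-\vartheta(u+v)}$ on $[0,1]^2$.

Since $\phi>0$ on $(0,1]^2$, the pair $(X,Y)$ tends to $0$ in probability as $\vartheta\to\infty$. So $\widetilde G\to\chi^2(\omega+\pi)$ in $C^{2q}$, uniformly over bounded sets of $\pi$.

Consider the derivatives of orders $0,1$ at $p_0$ and of orders $0,\dots,2q-1$ at $p_1$. These $2q+2$ data of $\widetilde G$ depend affinely on $\pi$. By Hermite interpolation, the limiting affine map is invertible. For large $\vartheta$ we can therefore choose $\pi=\pi_\vartheta\to0$ so that $\widetilde G$ has the same data as $\omega$.

We have $\omega''(p_0)<0$ and $\omega^{(2q)}(p_1)<0$, while $\chi^2\omega<1$ away from $p_0,p_1$. Taylor's theorem and the $C^{2q}$ convergence give the claims for a fixed large $\vartheta$. Finally, scale $f_0$ and $g$ to be at most $1/2$. ∎

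**Lemma C.2 (Prescribed maximizers).** Suppose that $\phi$ values one-sided trades. There is $c_0>0$ such that the following holds for every sufficiently small $\tau\in(0,\gamma]$ and every closed $P\subseteq[p_1-\tau,p_1+\tau]$. Some base instance has $G=G^\star$ on $P\cup\{p_0\}$, and
$$
G^\star-G(p)\ge\tau\operatorname{dist}(p,P\cup\{p_0\})\qquad\text{for all }p\in[0,1].
$$

*Proof.* Start from Lemma C.1 with $q=1$, and let $\Omega=[2\gamma,1-3\gamma]$. Add to $f_0$ a bounded Borel function $z$ supported on $\Omega$. By (5) and Fubini's theorem, the change in reward is Lipschitz. Its derivative is almost everywhere
$$
A_p(\{0\})\,z(p)+\int_{(0,1]}z(p-u)A_p(du)+\iint\phi(u,v)z(p-u)g'(p+v)\,du\,dv. \tag{6}
$$

On $\Omega$ we have $A_p(\{0\})\ge c\int_0^\gamma\phi(0,v)\,dv>0$. The other two terms are together bounded by $\int|z(p-u)|\,\varrho(du)$, for a fixed finite measure $\varrho$ on $(0,1]$.

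In the norm $\sup_{p\in\Omega}e^{-tp}|z(p)|$, these two terms define an operator of norm at most $\int e^{-tu}\varrho(du)$. This tends to $0$ as $t\to\infty$. For a fixed large $t$, a Neumann series therefore inverts (6). So we can make (6) equal any bounded Borel function on $\Omega$, with $\|z\|_\infty$ at most a constant times the supremum norm of that function.

Let $\zeta(p)=\bigl(1-\operatorname{dist}(p,[p_1-\tau,p_1+\tau])/\tau\bigr)_+$ and
$$
\Psi(p)=\zeta(p)\bigl(G_0^\star-G_0(p)\bigr)-\tau\operatorname{dist}(p,P\cup\{p_0\}).
$$
Since $G_0$ is smooth and maximal at $p_1$, both $\Psi$ and $\Psi'$ are $O(\tau)$, uniformly in $P$. Choose $z$ so that (6) equals $\Psi'$. Then $\|z\|_\infty=O(\tau)$, so $(f_0+z,g)$ is a base instance for small $\tau$.

On $\Omega$, its reward is
$$
G(p)=G_1-(1-\zeta(p))\bigl(G_0^\star-G_0(p)\bigr)-\tau\operatorname{dist}(p,P\cup\{p_0\}),
$$
for a number $G_1=G_0^\star+O(\tau)$. Outside $\Omega$ we have $G\le G_0^\star-c+O(\tau)\le G_1-\tau$ for small $\tau$. Thus $G^\star=G_1$, and the claims follow. ∎

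### C.2 A testing lemma

Fix an algorithm, and let $\mathcal R$ be its worst-case regret over $\mathcal D_L$. For a nonempty Borel set $V$, let $V^+$ be its closed $h$-neighbourhood. For subsets of $\mathbb R$, $|\cdot|$ denotes Lebesgue measure.

**Lemma C.3.** Let $P\subseteq[p_1-\gamma,p_1+\gamma]$ be closed with $|P|>0$, and let $V^+\subseteq[u_\star-\gamma,u_\star+2\gamma]$. Consider a base instance in which $p_0$ is optimal and all prices in $P$ have gap at most $\eta$. Let $N$ be the expected number of prices posted in $P-V^+$ on this instance. There is $c>0$ such that
$$
\frac{h^2|V^+|\,N}{|P|}\le c\quad\Longrightarrow\quad\mathcal R\ge c\,Th\,\mu_S^\rho(V)-T\eta .
$$

*Proof.* Let $\Xi(u)=\frac{c_0}2(h-\operatorname{dist}(u,V))_+$. For $a\in P$, replace $F(x)$ by $F(x)\pm\Xi(a-x)$. The change is supported in $a-V^+\subseteq[4\gamma,9\gamma]$ and moves the density by at most $c_0/2$. Both choices of sign thus give valid instances.

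**Rewards.** By (5), the new rewards are $G\pm\Gamma_a$, where
$$
\Gamma_a(p)=\int\Xi(a-p+u)\,A_p(du)\ge0 .
$$
Since $p_0<4\gamma$, we have $\Gamma_a(p_0)=0$. For $u\in V$ and $0\le v\le\rho-u$, the point $a+v$ lies in $[2\gamma,1-2\gamma]$. Hence
$$
\Gamma_a(a)\ge\Delta:=\tfrac12c_0^2\,h\,\mu_S^\rho(V).
$$

Put $\Gamma_a^\circ=\min\{\Gamma_a,\Delta\}$. Under the sign $+$, comparison with $a$ shows that the gap of $p$ is at least $\Delta-\Gamma_a^\circ(p)-\eta$. Under the sign $-$, comparison with $p_0$ shows that it is at least $\Gamma_a^\circ(p)$. Adding the two regrets gives
$$
2\mathcal R\ge T\Delta\,(1-\mathrm{TV}_{a,+}-\mathrm{TV}_{a,-})-T\eta .
$$
Here $\mathrm{TV}_{a,\pm}$ is the total variation distance between the laws of the history under the base and perturbed instances.

**Information.** On $[4\gamma,9\gamma]$, all seller acceptance probabilities lie in $[\gamma c_0,3/4]$. One round at price $x$ therefore has KL divergence at most $C\,\Xi(a-x)^2$. Its average over a uniform $a\in P$ is at most
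$$
C\,\frac{h^2|V^+|}{|P|}\,\mathbb I\{x\in P-V^+\}.
$$
Apply the chain rule with expectations under the base instance. For small $c$, the average KL divergence is at most $1/8$. By the inequalities of Pinsker and Jensen, each average total variation distance is then at most $1/4$. ∎

### C.3 Conclusion

**The bound $T^{2/3}$ in (a).** Take $u_\star=0$, $V=\{0\}$ and $P=[p_1-\tau,p_1+\tau]$ in Lemmas C.2 and C.3. Then $\eta=0$, $|V^+|=2h$, $N\le T$ and $\mu_S^\rho(\{0\})>0$. Choosing $h$ to be a small multiple of $T^{-1/3}$ gives $\mathcal R\ge cT^{2/3}$.

**Localization.** We use repeatedly that $\min\{a+a',b\}\le\min\{a,b\}+\min\{a',b\}$ for nonnegative numbers. In particular, $\mathfrak C_T$ is subadditive in the measure. The reflection $(s,b,p)\mapsto(1-b,1-s,1-p)$ exchanges the two traders, so it suffices to treat $\mu_S^\rho$.

Fix $(h,U)$ in (1) and discard the cells without mass. If $h\le1/T$, the minimum in (1) is at most $1$. The indices $k<8/\gamma$ contribute at most $\min\{Th,C/h^2\}\le CT^{2/3}$.

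Split the other indices into $O(\log T)$ groups, each contained in an interval $[b,(1+\gamma/4)b)$ with $b\ge8/\gamma$. It suffices to bound the minimum in (1) by $C\mathcal R$ when $U$ is one such group.

Let $V=U_h$ and $u_0=(b-2)h\le\rho$. Since $\gamma b/4+3\le\gamma(b-2)$,
$$
V^+\subseteq[u_0,(1+\gamma)u_0],\qquad|V^+|\le3\sum_{k\in U}\frac{kh}k\le4u_0\,\ell(U).
$$
Take $u_\star=\gamma\lfloor u_0/\gamma\rfloor$, so that $V^+\subseteq[u_\star,u_\star+2\gamma]$.

**End of (a).** Apply Lemma C.2 with a fixed small $\tau$ and
$$
P=\bigl\{p:\ |p-p_1|\le\tau,\ \operatorname{dist}(p-p_1,2u_0\mathbb Z)\le u_0/8\bigr\}.
$$
Then $|P|\ge\tau/8$. Every point of $P-V^+$ is at distance at least $u_0/2$ from $P$ and at least $\gamma$ from $p_0$. Its gap is therefore at least $\tau\gamma u_0$, which gives $N\le\mathcal R/(\tau\gamma u_0)$. Hence
$$
\frac{h^2|V^+|N}{|P|}\le Ch^2\ell(U)\,\mathcal R .
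$$
By Lemma C.3, either $\mathcal R\ge c/(h^2\ell(U))$ or $\mathcal R\ge cTh\mu_S^\rho(U_h)$. This proves (a).

**Proof of (b).** We may assume that $T$ is large. Now only cells meeting $[r,1]$ matter. If such a cell has index below $8/\gamma$, then $h\ge r\gamma/8$, so these cells contribute $O(1)$. Every other group has $u_0\ge r/2$, and there are $O(1)$ groups.

Use Lemma C.1 with $q\ge1/(2\delta)$, and let $P$ be the interval of radius $T^{-1/(2q)}$ around $p_1$. We can take $\eta=C/T$. The set $P-V^+$ stays at distance at least $\min\{r/4,\gamma\}$ from both peaks, so $N\le C\mathcal R$.

By Lemma C.3, either $\mathcal R\ge cT^{-\delta}/(h^2\ell(U))$ or $\mathcal R\ge cTh\mu_S^\rho(U_h)-C$. Summing over the groups proves (b). ∎

## Appendix D Proof of Theorem 3.1

### D.1 The complexity

Since $\min\{a,b\}\le a^{2/3}b^{1/3}$, every measure $\mu$ satisfies
$$
\mathfrak C_T(\mu)\le T^{2/3}\sup_{h,U}\bigl(\mu(U_h)^2/\ell(U)\bigr)^{1/3}. \tag{7}
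$$

The bonus in $\phi_{\mathrm G}$ is earned when $x\ge\max\{\frac14-2y,\frac18-\frac y2\}$. This boundary has slopes $-2$ and $-1/2$. So $\mu^1$ is an atom at zero plus a measure with bounded density. A cell of index $k\ge2$ meeting $[0,1]$ has length at most $2/k$. Hence $\mu^1(U_h)\le C\ell(U)$, and (7) gives $\mathfrak C_T(\mu^1)=O(T^{2/3})$.

### D.2 The hidden-shift construction

Take $\rho=1/4$ and $u_\star=0$ in Appendix C, so that $\gamma=1/16$, $p_0=3/16$ and $p_1=7/16$. Let $(f,g)$, with reward $G$, be given by Lemma C.2 for a fixed $\tau\le1/200$ and $P=[p_1-\tau,p_1+\tau]$.

Set $K=\lceil T^{2/7}\rceil$, $h=\tau/K$ and $\psi=\mathbb I_{[0,1/2)}-\mathbb I_{[1/2,1)}$. Given signs $\sigma_1,\dots,\sigma_K$ and $\sigma'_1,\dots,\sigma'_{2K}$, define
$$
f_\sigma(s)=f(s)+\frac{c_0}2\sum_{i=1}^K\sigma_i\,\psi\Bigl(\frac{s-5/16}h-i+1\Bigr),
$$
$$
g_\sigma(b)=g(b)+\frac{c_0}2\sum_{j=1}^{2K}\sigma'_j\,\psi\Bigl(\frac{2b-1}h-j+1\Bigr).
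$$
Let $G_\sigma$ be the resulting reward.

Under $\mathbb P_0$, all signs are independent and uniform. Under $\mathbb P_a$, for $1\le a\le K$, the $\sigma'_j$ are independent and uniform, and $\sigma_i=\sigma'_{i+a}$.

Call a price *informative* if it lies in $[\frac5{16},\frac5{16}+\tau]\cup[\frac12,\frac12+\tau]$. Because $\int\psi=0$, the feedback law depends on at most one sign at an informative price, and on none elsewhere.

### D.3 The reward inequalities

Each distribution function moves by at most $h$. By (5) and its buyer-side analogue, $|G_\sigma-G|\le2h$. So for large $T$, every price at distance more than $\tau$ from $P\cup\{p_0\}$ has gap at least $\tau^2/2$. This includes all informative prices.

Now let $p$ be within $\tau$ of $P\cup\{p_0\}$. The difference $G_\sigma(p)-G(p)$ consists of two terms linear in the signs and one bilinear term.

**Linear terms.** Each coefficient is the integral of a mean-zero bump of width at most $h$ against a Lipschitz function, by the description of the boundary in D.1. It is therefore $O(h^2)$.

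Both linear terms are Lipschitz in $p$, being differences of expected rewards. Apply Hoeffding's inequality on a net of mesh $h^2$. With $\mathbb P_a$-probability $1-o(1)$, both terms are $O(h^2K^{2/3})=o(h)$, uniformly in $p$.

**Bilinear term.** This term vanishes near $p_0$, where the perturbed sellers refuse to trade.

Near $P$, write the perturbed valuations as $s=\frac5{16}+(i-1+u)h$ and $b=\frac12+(j-1+v)\frac h2$, with $u,v\in[0,1)$. The gains satisfy $x>y>0$, and
$$
x+2y-\tfrac14=p_1-p+(j-i+v-u)h .
$$
The affine part of the score contributes nothing, because the bumps have mean zero. So the bilinear term equals
$$
\frac{c_0^2h^2}{16}\sum_dX_d\ \mathsf k\Bigl(d-\frac{p-p_1}h\Bigr),
$$
where
$$
X_d=\sum_{j-i=d}\sigma_i\sigma'_j,\qquad\mathsf k(t)=\iint\psi(u)\psi(v)\,\mathbb I\{u\le v+t\}\,du\,dv .
$$
The function $\mathsf k$ vanishes outside $(-1,1)$, is bounded by $1$, and has $\mathsf k(1/2)=1/8$.

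Under $\mathbb P_a$ we have $X_a=K$. For $d\ne a$, the summands $\sigma'_{i+a}\sigma'_{i+d}$ correspond to the edges of a union of paths, so they are independent uniform signs. Hence $\max_{d\ne a}|X_d|\le K^{2/3}$ with probability $1-o(1)$.

On these two high-probability events, the price $p_1+(a-\frac12)h\in P$ has reward at least $G^\star+c_0^2\tau h/128-o(h)$. Every price outside
$$
\mathcal J_a:=(p_1+(a-1)h,\ p_1+(a+1)h)
$$
has reward at most $G^\star+o(h)$. Thus, with $\mathbb P_a$-probability $1-o(1)$ uniformly in $a$,
$$
\text{every price outside }\mathcal J_a\text{ has gap at least }ch. \tag{8}
$$

### D.4 The information bound

First consider an algorithm that always posts at most $N$ informative prices. By conditioning on its random seed, we may assume it is deterministic.

The likelihood of a history factorizes over the signs. Under $\mathbb P_0$, the signs thus remain independent given the history. Let $z_i,z'_j\in(-1,1)$ be their posterior means, and let $V_t=\sum_iz_i^2+\sum_j(z'_j)^2$ after round $t$.

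Under $\mathbb P_0$, these means are martingales. At an informative price, the relevant bit has a mean bounded away from $0$ and $1$, and the relevant sign moves this mean by at most $h$. So an informative round changes one posterior mean by at most $Ch$, and other rounds change none. It follows that $V_t$ is a submartingale with $\mathbb E_0V_T\le Ch^2N$.

Under $\mathbb P_a$, two tied signs with $\mathbb P_0$-posterior means $z$ and $z'$ have common posterior mean $(z+z')/(1+zz')$. Moreover,
$$
\Bigl|\frac{z+z'}{1+zz'}-z\Bigr|=\frac{|z'|(1-z^2)}{1+zz'}\le2|z'| .
$$
Suppose a round probes a sign whose partner under $\mathbb P_a$ has mean $z'$. The conditional KL divergence between $\mathbb P_0$ and $\mathbb P_a$ in that round is at most $Ch^2(z')^2$. It is zero if the sign has no partner.

Distinct values of $a$ give distinct partners. By the chain rule and the submartingale property, the laws of the history satisfy
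$$
\frac1K\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\frac{Ch^2}K\,\mathbb E_0\sum_t\mathbb I\{P_t\text{ informative}\}\,V_{t-1}\le\frac{Ch^2N\,\mathbb E_0V_T}K\le\frac{CN^2}{K^5}.
$$
For $N=\lfloor cK^{5/2}\rfloor$ with small $c$, this is at most $1/8$.

Let $\mathcal E_a$ be the event that more than $T/2$ posted prices lie in $\mathcal J_a$. Each price lies in at most two of these intervals, so at most three of the events hold at once. Pinsker's inequality gives
$$
\frac1K\sum_a\mathbb P_a(\mathcal E_a)\le\frac3K+\frac14 .
$$

Now take an arbitrary algorithm. Apply this bound to the version that switches permanently to the price $p_1$ instead of posting an $(N+1)$-st informative price.

Draw $a$ uniformly and then draw the signs from $\mathbb P_a$. For large $T$, with probability at least $1/2$, property (8) holds and the original algorithm either posts more than $N$ informative prices or fails $\mathcal E_a$. Its gaps then sum to at least $c\min\{N,Th\}\ge c'T^{5/7}$. Some choice of signs therefore gives expected regret at least $c'T^{5/7}/2$. ∎

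## Appendix E Proofs for Section 2.4

**Proof of Corollary 2.5.** (a) Pairs with $h>1$ contribute at most $1$ to (1). If $h\le1$ and $U_h$ has positive mass, then $\ell(U)\ge h/2$. The minimum in (1) is then at most $\min\{2Th,2/h^3\}\le2T^{3/4}$. Apply Theorem 2.3.

(b) By (3), $\mu^1$ has density at most $2/x$ on $(0,1]$. Its total mass is at most $2$, so $\mu^1(U_h)\le4\ell(U)$. By (7), $\mathfrak C_T(\mu^1)\le2T^{2/3}$. Apply Lemma 2.2 and Theorem 2.3.

(c) The score is supermodular and values one-sided trades. By the proof of (b), its linear part contributes $O(T^{2/3})$ to the complexity. For $\rho\in\{3/4,1\}$, the other part of $\mu^\rho$ is $(\rho-2x)\,d\mathsf s_d(x)$, which is comparable to $d\mathsf s_d$.

For $h\le1$, the Cantor measure gives each cell of length $h$ mass at most $Ch^d$, and its support meets at most $Ch^{-d}$ cells. If $U_h$ has Cantor mass $m>0$, it follows that $\ell(U)\ge ch^{1-d}m$. With $\theta=(3-d)/(4-d)$, the minimum in (1) is at most
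$$
C(Thm)^\theta\,(h^{d-3}/m)^{1-\theta}=CT^\theta m^{2\theta-1}\le CT^\theta .
$$

Conversely, take $h=T^{-1/(4-d)}$ and all cells meeting the support. Then $m=1$ and $\ell(U)\le Ch^{1-d}$, so the minimum is at least $cT^\theta$. Apply Theorem 2.3, and Theorem 2.4(a) with $\rho=3/4$. ∎

**Proof of Corollary 2.6.** The sensitivity measure of $\phi^{(\rho)}$ at level $r$ is $E\mapsto\rho^{-1}\mu^{r\rho}(\rho E)$. Replacing $h$ by $\rho h$ in (1) shows that its complexity is comparable to $\mathfrak C_T(\mu^{r\rho})$. The atom at zero gives $e(\rho)\ge2/3$.

By Theorem 2.4(a), the regret exponent is at least $\sup_{r<1}e(r\rho)$. By Theorem 2.3, it is at most $\max\{e(\rho),5/7\}$, and at most $e(\rho)$ in the tame case. The function $e$ is nondecreasing, so it is left-continuous at all but countably many points. ∎
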